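# Concurvity Induced by the Link Function in Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Backfitting a generalized additive model weights each observation by its Fisher information. Under these weights, independent covariates become dependent. In this article, we determine how much concurvity can arise in this way. We assume independent covariates, component functions of range at most $B$, and a log-concave Fisher weight $v$. The answer depends on the largest second difference $\omega$ of $-\log v$ at step $B$. For any number $q$ of covariates, the spectrum of the backfitting operator lies in $[e^{-C\omega},1+C\omega]$, where $C$ is an absolute constant, except for at most one small eigenvalue associated with the additive predictor itself. The worst-case largest eigenvalue exceeds one by an amount of exact order $\min(q,\omega)$. For canonical links and local linear smoothers, this determines the order of the step length needed for local convergence of one-step local likelihood backfitting. It also exposes a loss of efficiency: in logistic models with identically distributed, centered effects, the asymptotic bias can be of order $q$ times the oracle bias, although the covariates are independent.

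**Keywords:** additive principal components, backfitting, concurvity, local likelihood, local scoring, oracle bias, spectral independence.

## 1 Introduction

Independent covariates are the benchmark case for additive models. With an identity link and constant variance, the smoothers for different covariates then decouple asymptotically, and each local linear backfitting estimator has the bias and variance of an oracle that knows the other components (Opsomer and Ruppert, 1997). The numerical and statistical difficulties known as *concurvity* (Buja, Hastie and Tibshirani, 1989) are accordingly attributed to dependence in the design.

Kauermann and Opsomer (2000), referred to as KO below, extend local polynomial backfitting to the generalized additive model

$$E(y|\boldsymbol x)=\mu(\eta),\qquad \eta=\alpha+\gamma_1(x_1)+\dots+\gamma_q(x_q). \tag{1}$$

Their estimator is related to the oracle estimators through a matrix $\boldsymbol M$, and their bias formula for $q=2$ involves a matrix $\boldsymbol T_{12}^*$. The entries of $\boldsymbol T^*_{12}$ contain two ratios,

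$$\frac{f(x_1,x_2)}{f_1(x_1)f_2(x_2)}\qquad\text{and}\qquad\frac{v(x_1,x_2)}{v_1(x_1)v_2(x_2)} .$$

The first is the familiar measure of dependence in the design. The second is formed from the Fisher weight $v(\eta)=\mu'(\eta)^2/\mathrm{Var}(y|\eta)$ and its conditional means, and in general it remains when the covariates are independent. We ask what this second ratio can do by itself. How much concurvity does the link create, in how many directions, and does it accumulate as covariates are added?

To our knowledge, this question has not been studied. Theory for generalized additive models uses the weight through its upper and lower bounds (Stone, 1986; Yu, Park and Mammen, 2008). For the logit link, the ratio of these bounds can be exponential in $q$. Donnell, Buja and Stuetzle (1994) introduced the eigenvalues that we use to measure concurvity, and Guo and Zhang (2022) bounded them uniformly in $q$ for Gaussian copula designs. For linear logistic regression, Chardon, Lerasle and Mourtada (2024) study which designs share the Gaussian behavior, in which information is weak only along the parameter vector.

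The closest mathematical result comes from the study of Ising models. Mikulincer and Sohn (2025) show that binary variables, reweighted by a Gaussian function of a linear form, have a correlation matrix close to the identity minus a matrix of rank one. Their bound requires the interaction to vanish polynomially with the dimension, and contains a logarithmic factor.

In this article, we answer the question for independent covariates with arbitrary distributions, bounded effects and a log-concave weight. The link amplifies no direction by more than a factor that is free of $q$, and we find the exact worst-case order of this factor. It can make at most one direction degenerate as $q$ grows. That direction matters in estimation, because the smoothing bias typically has a component along it.

Section 2 introduces the backfitting operator and the curvature $\omega$. Section 3 contains the main results, and Section 4 applies them to the algorithm and the estimator of KO. Two examples are given in Section 5, and Section 6 discusses limitations. All proofs are in the Appendix.

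## 2 The Weighted Backfitting Operator

### 2.1 Definition

Let $P$ be the distribution of $\boldsymbol X=(X_1,\dots,X_q)$, and define the *weighted design* by

$$dP_v=v(\eta)\,dP/E\{v(\eta)\}.$$

Moments under $P_v$ carry the subscript $v$. Let $\mathcal H$ be the space of tuples $g=(g_1,\dots,g_q)$ with $E_vg_r(X_r)=0$ and $E_vg_r(X_r)^2<\infty$, with inner product $\langle g,\tilde g\rangle=\sum_rE_v(g_r\tilde g_r)$. We center the true components in the same way, so that $\gamma=(\gamma_1,\dots,\gamma_q)\in\mathcal H$. The population version of $\boldsymbol M$ is the operator

$$(\mathcal Mg)_r=E_v\Big\{\sum_sg_s(X_s)\,\Big|\,X_r\Big\},\qquad \langle g,\mathcal Mg\rangle=\mathrm{Var}_v\Big\{\sum_rg_r(X_r)\Big\}. \tag{2}$$

It is self-adjoint, with spectrum in $[0,q]$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the extreme points of the spectrum. If $P_v$ is a product measure, then $\mathcal M=I$.

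### 2.2 Curvature of the Fisher Weight

Let $\psi=-\log v$. For $B>0$, define

$$\omega=\omega(B)=\sup_t\{\psi(t+B)+\psi(t-B)-2\psi(t)\}. \tag{3}$$

The weight is log-concave, and $\omega$ is finite, in the following standard models.

| Model | $v(\eta)$ proportional to | $\omega(B)$ |
|---|---|---|
| Gaussian, identity link; gamma, log link | $1$ | $0$ |
| Poisson, log link | $e^\eta$ | $0$ |
| Negative binomial with known shape $k$, log link | $e^\eta/(k+e^\eta)$ | $2\log\cosh(B/2)$ |
| Binomial, logit link | $e^\eta/(1+e^\eta)^2$ | $4\log\cosh(B/2)$ |
| Binomial, probit link | $\Phi'(\eta)^2/\{\Phi(\eta)\Phi(-\eta)\}$ | between $B^2$ and $2B^2$ |

In the last row, $0<\psi''<2$ by Sampford (1953), and $\psi''\to1$ in the tails.

## 3 Spectral Properties

We use the following assumptions. The covariates may be continuous, discrete or vector-valued.

- **A1** *The covariates $X_1,\dots,X_q$ are independent, and $\sup\gamma_r-\inf\gamma_r\le B$ for every $r$.*
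- **A2** *The weight $v$ is positive and log-concave on $\mathbb R$, and $\omega=\omega(B)<\infty$.*

Unless stated otherwise, $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. We write $\gamma\otimes\gamma$ for the operator $g\mapsto\langle g,\gamma\rangle\gamma$, and $\preceq$ for the ordering of quadratic forms.

**Theorem 3.1** *Under assumptions A1 and A2, for every $q$ and every intercept,*

$$e^{-C\omega}\Big(I+\frac{C\omega}{B^2}\,\gamma\otimes\gamma\Big)^{-1}\preceq\ \mathcal M\ \preceq\ (1+C\omega)I. \tag{4}$$

*In particular, the spectrum of $\mathcal M$ lies in $[e^{-C\omega},1+C\omega]$, except for at most one simple eigenvalue. If $\gamma\ne0$, then*

$$\frac{e^{-C\omega}}{1+C\omega\|\gamma\|^2/B^2}\le\lambda_{\min}\le\frac{\mathrm{Var}_v(\eta)}{\|\gamma\|^2}. \tag{5}$$

Remarks:

1. Since $\|\gamma\|^2\le qB^2/4$, the norm of $\mathcal M^{-1}$ grows at most linearly in $q$ for fixed $B$. Comparing $P_v$ with $P$ directly gives only the bound $\sup v(\eta)/\inf v(\eta)$.

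2. When $\mathrm{Var}_v(\eta)$ stays bounded and $\|\gamma\|$ grows, both sides of (5) have order $\|\gamma\|^{-2}$. By (4), the part of the corresponding unit eigenvector orthogonal to $\gamma$ has squared norm at most $e^{C\omega}\lambda_{\min}$. The reason for this eigenvalue is that the weight confines $\eta$ to a bounded region, so that the true components nearly cancel under $P_v$.

3. Take $X_r=\pm1$ with arbitrary means, $\gamma_r=u_rX_r$ with $|u_r|\le1$, and $v(\eta)=\exp(-J\eta^2/q)$. Then $\mathcal M$ is a correlation matrix. For $J\le q^{1-\varepsilon}$, Mikulincer and Sohn (2025) approximate it by the identity minus a rank-one matrix, with error $C_\varepsilon(J/q)\log(1+J)^{C_\varepsilon}$. Here $\omega=8J/q$, so Theorem 3.1 gives such an approximation with error $CJ/q$, with no logarithm and no restriction on $J$. Their result gives an explicit formula for the rank-one term, which ours does not.

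The dependence on $\omega$ cannot be improved. Let $\Lambda(q,B)$ be the supremum of $\lambda_{\max}$ over all intercepts, designs and components that satisfy A1.

**Theorem 3.2** *For every weight satisfying A2 and every $q\ge2$,*

$$c\min(q,\omega)\le\Lambda(q,B)-1\le C\min(q,\omega). \tag{6}$$

*There is also a model satisfying A1 with $q=2$ and $\lambda_{\min}\le2e^{-\omega/4}$. Both statements remain true if the covariates are required to be uniform on $[0,1]$ and the components infinitely differentiable.*

Thus $\sup_q\Lambda(q,B)-1$ has order $\min(B^2,B)$ for the logit link, and order $B^2$ for the probit link. Among weights satisfying A2, it vanishes exactly when $\log v$ is linear.

## 4 Consequences for Estimation

### 4.1 Local Likelihood Backfitting

We observe $n$ independent copies $(\boldsymbol x_j,y_j)$ of $(\boldsymbol X,y)$. Given the current fit, let $\boldsymbol V=\mathrm{diag}\{v(\eta_j)\}$, let $\boldsymbol z$ be the vector of working responses, and let $\boldsymbol S_r^+\boldsymbol V$ be the centered, weighted local linear smoother for the $r$th covariate. The algorithm of KO drops the inner loop of local scoring and updates all components from the same current fit:

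$$\boldsymbol\gamma_r\leftarrow\boldsymbol S_r^+\boldsymbol V(\boldsymbol z-\boldsymbol\eta+\boldsymbol\gamma_r),\qquad\alpha\leftarrow\boldsymbol 1^T\boldsymbol V\boldsymbol z/\boldsymbol 1^T\boldsymbol V\boldsymbol 1. \tag{7}$$

We take the intercept update to be the one used in local scoring, so that the two methods have the same fixed points. With *step length* $\kappa\in(0,1]$, the fit is moved a fraction $\kappa$ of the way to the update (7).

Moving constants between the components and the intercept changes neither $\boldsymbol\eta$ nor the update. We identify such fits, and report components centered with the true weights. Three further assumptions are needed.

- **A3** *The response follows an exponential family with canonical link, unit dispersion and natural parameter space $\mathbb R$, so that $v=\mu'$.*
- **A4** *Each $X_r$ has a continuous positive density $f_r$ on $[0,1]$, and each $\gamma_r$ is twice continuously differentiable.*
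- **A5** *The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$. The smoothers are local linear, with a common bandwidth $h\asymp n^{-1/5}$.*

Let $\mu_2=\int u^2K$, $R(K)=\int K^2$ and $v_r(x)=E\{v(\eta)|X_r=x\}$. The oracle estimator has asymptotic bias $h^2b_r$, where

$$b_r=\tfrac12\mu_2\{\gamma_r''-E_v\gamma_r''(X_r)\}.$$

The next result connects $\mathcal M$ with the sample. Its second part is the relation of KO's Theorem 2.1 in operator form. We include a proof so that convergence of the algorithm need not be assumed.

**Theorem 4.1** *Let $q$ be fixed, and assume A1–A5. With probability tending to one, (7) has exactly one fixed point $(\widehat\alpha,\widehat\gamma)$ in a fixed, sufficiently small sup-norm neighborhood of the truth.*

*(i) If $\kappa\lambda_{\max}<2$, then with probability tending to one the iteration converges geometrically to this point from all starting values in a fixed neighborhood of the truth. If $\kappa\lambda_{\max}>2$, then with probability tending to one its Jacobian at this point has an eigenvalue of modulus greater than one.*

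*(ii) With $\beta=\mathcal M^{-1}b$ and $0<x<1$,*

$$\sqrt{nh}\,\{\widehat\gamma_r(x)-\gamma_r(x)-h^2\beta_r(x)\}\overset{\mathcal L}{\longrightarrow}\mathcal N\Big(0,\frac{R(K)}{v_r(x)f_r(x)}\Big).$$

Combining part (i) with Theorems 3.1 and 3.2 gives the following.

**Corollary 4.1** *Under A1–A5, every step length $\kappa<2/(1+C\omega)$ gives local convergence in the sense of Theorem 4.1, whatever the value of $q$. In particular, no damping is needed when $\omega<1/C$. Conversely, for each $q\ge2$ there are models satisfying A1–A5 in which the fixed point is unstable for every $\kappa>2/\{1+c\min(q,\omega)\}$.*

### 4.2 Relationship with the Oracle Estimator

The variance in Theorem 4.1 is that of the oracle. The bias is governed by the exceptional direction. Let $\beta^\perp$ be the part of $\beta$ orthogonal to $\gamma$.

**Theorem 4.2** *(i) Under A1, A2 and A4, if $\gamma\neq0$,*

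$$\frac{\langle b,\gamma\rangle^2}{\mathrm{Var}_v(\eta)}\le\mathrm{Var}_v\Big(\sum_r\beta_r\Big)\le e^{C\omega}\Big\{\|b\|^2+\frac{C\omega}{B^2}\langle b,\gamma\rangle^2\Big\},\qquad\|\beta^\perp\|^2\le e^{C\omega}\,\mathrm{Var}_v\Big(\sum_r\beta_r\Big). \tag{8}$$

*(ii) Consider the logistic model with $\eta=\sum_r\zeta(X_r)$. Suppose that the $X_r$ are independent and identically distributed, that A4 holds, and that $\zeta$ is nonconstant with $E\zeta(X_1)=0$. Then, as $q\to\infty$,*

$$\frac{\beta_1}{q}\longrightarrow\frac{3\mu_2}{2\pi^2}\,E\{\zeta(X_1)\zeta''(X_1)\}\;\zeta\qquad\text{in }L^2(f_1). \tag{9}$$

Remarks:

1. The oracle bias $b_1$ stays bounded in $q$. If $E(\zeta\zeta'')\ne0$, the backfitting bias is larger by a factor of order $q$, and to leading order it has the shape of $\zeta$ rather than $\zeta''$. For uniform covariates with $\zeta'(0)=\zeta'(1)=0$, we have $E(\zeta\zeta'')=-\int\zeta'^2<0$, so the fit is shrunk toward zero.

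2. The minimal asymptotic mean integrated squared error is proportional to the $2/5$ power of the norm of the bias function. When $E(\zeta\zeta'')\ne0$, its ratio to the oracle value, each at its best bandwidth, therefore has order $q^{2/5}$. Local linear smooth backfitting has the oracle bias (Yu, Park and Mammen, 2008) and avoids this loss.

## 5 Examples

**Instability with three independent covariates.** Let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent fair signs, and consider the logistic model with

$$\eta=2.5\epsilon_1+1.25\epsilon_2+1.25\epsilon_3 .$$

The signs have mean zero under $P_v$. The square of $\epsilon_2+\epsilon_3-\epsilon_1$ is 9 on the two configurations with $\eta=0$, and 1 on the other six. Hence

$$\lambda_{\max}\ge\frac13\Big\{1+\frac{8}{1+2\,\mathrm{sech}^2(1.25)+\mathrm{sech}^2(2.5)}\Big\}>2.01 .$$

The approximation at the end of the proof of Theorem 3.2 gives smooth components and independent uniform covariates with $\lambda_{\max}>2$. For that model, the estimator is an unstable fixed point of the undamped algorithm (7), with probability tending to one.

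**Binary responses and counts.** Let the covariates be independent and uniform on $[0,1]$, with $\eta=\sum_r\cos(\pi X_r)$. For Poisson responses, $\omega=0$ and $\beta=b$ for every $q$. For binary responses with the same design and predictor, (9) gives

$$\beta_1=\frac{3q}{2\pi^2}\,b_1+o(q).$$

## 6 Discussion

For independent covariates, bounded effects and a log-concave weight, the concurvity created by the link consists of a part that does not grow with $q$ and at most one direction that can degenerate. The first part fixes the step length of the one-step algorithm. The second can inflate the bias of local scoring in proportion to the number of covariates.

The absolute constants have not been evaluated, so Corollary 4.1 gives the order of a safe step length but not a numerical value. Theorems 3.1 and 3.2 are not asymptotic. Theorem 4.1 is restricted to fixed $q$, canonical links and a neighborhood of the truth, and in (9) the limit in $q$ is taken after the limit in $n$. We have not treated the combined effect of the link and a dependent design.

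## A Proof of Theorems

We reduce Theorem 3.1 to a statement about random signs by duplicating the variables, a device due to Percus (1975) and Lebowitz (1974). Paliy and Sohn (2026) use it for covariance bounds in Ising models. The averaging step in Lemma A.1 follows the Fourier approach to concentration functions (Esseen, 1968).

In the three lemmas, $\epsilon$ is uniform on $\{-1,1\}^q$, $a\in[-1,1]^q$, and $|\cdot|$ is the Euclidean norm. Put

$$T=a^T\epsilon,\qquad\sigma=|a|,\qquad\tau=\max(\sigma,1),\qquad k(x)=e^{-|x|/\tau}.$$

For a weight $W\ge0$, write $E_WY=E\{YW(T)\}/EW(T)$. For a function $\phi$ whose derivative is locally of bounded variation, $\phi''$ is understood as a measure and $|\phi''|$ is its total variation measure.

The Berry–Esseen theorem bounds the distance between the distribution function of a sum of independent variables and its normal approximation by the sum of the third absolute central moments divided by the cubed standard deviation. It gives

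$$P(|T|\le t)\le C\min(1,t/\tau)\quad(t\ge1),\qquad P(|T|\le t)\ge c\min(1,t/\tau)\quad(t\ge5). \tag{10}$$

For the second bound, the probability is at least $(0.47t-2)/\sigma$ if $t\le2\sigma$, and at least $3/4$ otherwise by Chebyshev's inequality. We also use

$$E\{(d^T\epsilon)^2T^2\}\le3|d|^2\sigma^2,\qquad d\in\mathbb R^q. \tag{11}$$

**Lemma A.1** *Let $|g|=1$, $g^Ta=0$ and $G=g^T\epsilon$. For $Y=G$ and for $Y=G^2-1$,*

$$|E\{Y\phi(T)\}|\le\frac C\tau\int k\,|\phi''| .$$

**Proof of Lemma A.1:**
In both cases $EY=E(YT)=0$. Hence $H(x)=E\{Y(T-x)_+\}$ is continuous with compact support, and $E\{Y\phi(T)\}=\int H\phi''$. It suffices to show $|H|\le Ck/\tau$.

Let $\rho(z)=E(Ye^{izT})=-z^2\int H(x)e^{izx}dx$, and take $z=s+iy$ with $y=\pm1/\tau$. Fourier inversion gives

$$|H(x)|\le\frac{e^{yx}}{2\pi}\int\frac{|\rho(z)|}{|z|^2}\,ds. \tag{12}$$

For the two choices of $Y$, the function $\rho(z)$ equals

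$$i\sum_rg_r\sin(a_rz)\prod_{l\ne r}\cos(a_lz)\qquad\text{and}\qquad-\sum_{r\ne m}g_rg_m\sin(a_rz)\sin(a_mz)\prod_{l\ne r,m}\cos(a_lz).$$

Put $D(s)=\sum_r\sin^2(a_rs)$. We have $\sum_r\sinh^2(a_ry)\le2$, and

$$|\cos(a_rz)|^2=1+\sinh^2(a_ry)-\sin^2(a_rs),\qquad|\sin(a_rz)|^2=\sinh^2(a_ry)+\sin^2(a_rs).$$

So a product of the cosines with at most two factors omitted has modulus at most $e^{2-D/2}$, and $\sum_r|g_r\sin(a_rz)|\le(D+2)^{1/2}$. It follows that $|\rho(z)|\le Ce^{-D/4}$.

For $|s|\le1$ we need a better bound. Here $|z|\le\sqrt2<\pi/2$, so $|\tan(a_rz)-a_rz|\le C|a_rz|^3$. Since $g^Ta=0$,

$$\Big|\sum_rg_r\tan(a_rz)\Big|\le C\sigma|z|^3,\qquad\sum_rg_r^2|\tan(a_rz)|^2\le C|z|^2 .$$

Factoring out $\prod_l\cos(a_lz)$ gives $|\rho(z)|\le C|z|^2(1+\sigma^2|z|^2)e^{-D/2}$. Moreover $\sigma^2|z|^2\le1+2D$ in this range. Thus, for all $s$,

$$|\rho(z)|/|z|^2\le Ce^{-D(s)/4}/(1+s^2).$$

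It remains to show that $e^{-D/4}$ has integral at most $C/\tau$ over each unit interval. This is clear if $\sigma\le1$. Otherwise, Jensen's inequality gives

$$e^{-D(s)/4}\le\sum_{a_r\ne0}\frac{a_r^2}{\sigma^2}\exp\Big\{-\frac{\sigma^2\sin^2(a_rs)}{4a_r^2}\Big\}.$$

Now $|\sin(a_rs)/a_r|\ge(2/\pi)\,\mathrm{dist}\{s,(\pi/a_r)\mathbb Z\}$, and this lattice has spacing at least $\pi$. Each exponential therefore integrates to at most $C/\sigma$ over a unit interval. Choosing the sign of $y$ opposite to that of $x$ in (12) completes the proof. ■

**Lemma A.2** *There are absolute constants $L\ge5$ and $C_0$, with $6C_0/L^2\le1/2$, for which the following holds. Suppose that $L\le\ell\le\sigma$, that $0\le W\le1$, that $W\ge e^{-1}$ on $[-\ell,\ell]$, and that*

$$\int k\,|W''|\le\delta\ell,\qquad\int k\,|(xW)''|\le\delta\ell^2 .$$

*Then $EW(T)\ge c\ell/\sigma$ and $E_WT^2\ge c\ell^2$. For $d=g+ua$ with $g^Ta=0$,*

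$$\big|E_W(d^T\epsilon)^2-(|g|^2+u^2E_WT^2)\big|\le C_0\delta\,(|g|^2+u^2E_WT^2). \tag{13}$$

**Proof of Lemma A.2:**
The first claim follows from (10). By (10) again, the weighted probability of $|T|\le x$ is at most $Cx/\ell$ for $x\ge1$. For large $L$ we may take $x=\ell/(2C)$, which gives the second claim. Applying Lemma A.1 with $\phi=W$ and $\phi=xW$ gives

$$\big|E_W(g^T\epsilon)^2-|g|^2\big|\le C\delta|g|^2,\qquad|E_W(g^T\epsilon\,T)|\le C\delta\ell|g|\le C\delta|g|(E_WT^2)^{1/2}.$$

Expanding the square proves (13). The constant $C_0$ is unaffected by enlarging $L$. ■

**Lemma A.3** *Let $W=e^{-\chi}$, where $\chi$ is even and convex, $\chi(0)=0$, and $\chi''$ gives mass at most $2\omega$ to every closed interval of length 2. Then $\Sigma=E_W(\epsilon\epsilon^T)$ satisfies*

$$e^{-C\omega}(I+C\omega\,aa^T)^{-1}\preceq\Sigma\preceq(1+C\omega)I .$$

**Proof of Lemma A.3:**
We may assume $\omega>0$. The hypothesis gives $|\chi'(x)|\le\omega(1+|x|)$ and $\chi(x)\le\omega(1+x^2)$. By (11) and Jensen's inequality,

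$$(1-\omega-3\omega\sigma^2)I\preceq\Sigma\preceq e^{\omega(1+\sigma^2)}I. \tag{14}$$

Let $\omega_0$ be a sufficiently small absolute constant.

*Case 1: $\omega\le\omega_0$.* If $\sigma\le L$, the result follows from (14). Suppose $\sigma>L$. Define $w$ by $\chi(w)=1$, with $w=\infty$ if $\chi\equiv0$, and put $\ell=\min(\sigma,w)$. Since $w^2\ge1/\omega-1$, we have $\ell\ge L$.

Convexity gives $k(x)W(x)\le e^{1-|x|/\ell}$. Summing over intervals of length 2 and using the bound on $\chi'$, we obtain

$$\int kW\chi''\le C\omega\ell,\qquad\int|x|kW\chi''\le C\omega\ell^2,\qquad\int k|W'|\le C\omega\ell^2 .$$

From $W''=W\chi'^2-W\chi''$ we get $|W''|\le W''+2W\chi''$. Both $k$ and $W$ are nonincreasing in $|x|$, so integration by parts gives

$$\int kW''=-\int k'W'\le0,\qquad\int|x|kW''\le\int k|W'| .$$

As $(xW)''=2W'+xW''$, Lemma A.2 applies with $\delta=C\omega$. It remains to check that

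$$\frac{\sigma^2}{1+C\omega\sigma^2}\le E_WT^2\le\sigma^2. \tag{15}$$

The upper bound holds because $W$ is nonincreasing in $|T|$. If $\omega\sigma^2\le1/8$, then (14) gives

$$E_WT^2\ge\sigma^2(1-4\omega\sigma^2)\ge\sigma^2/(1+8\omega\sigma^2).$$

Otherwise $\ell^2\ge c/\omega$, and Lemma A.2 gives $E_WT^2\ge c/\omega$. This proves (15). For $d=g+ua$ with $g^Ta=0$, and any $\vartheta\ge0$,

$$d^T(I+\vartheta aa^T)^{-1}d=|g|^2+\frac{u^2\sigma^2}{1+\vartheta\sigma^2}. \tag{16}$$

The result follows from (13), (15) and (16).

*Case 2: $\omega>\omega_0$.* We first show that, for $t\ge3L$, $|d|=1$ and real $\lambda$,

$$E\big(e^{\lambda d^T\epsilon}\,\big|\,|T|\le t\big)\le Ce^{\lambda^2},\qquad E\big\{(d^T\epsilon)^2\,\big|\,|T|\le t\big\}\ge c\,d^T(I+aa^T)^{-1}d. \tag{17}$$

Under the law $P_\lambda$ proportional to $e^{\lambda d^T\epsilon}$, the signs are independent and $T$ has variance at least $\sigma^2-\lambda^2$. If $\sigma\ge\max(1,2|\lambda|)$, the Berry–Esseen theorem gives $P_\lambda(|T|\le t)\le Ct/\tau$. Otherwise $\tau\le1+2|\lambda|$. In both cases,

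$$P_\lambda(|T|\le t)\le C(1+|\lambda|)\min(1,t/\tau).$$

Together with (10) and $Ee^{\lambda d^T\epsilon}\le e^{\lambda^2/2}$, this proves the first inequality in (17).

If $\sigma\le L$, then (11) shows that the second expectation in (17) is at least $1-3\sigma^2/t^2\ge2/3$. If $\sigma>L$, let $W_t(x)=(1-|x|/t)_+$ and $\ell=\min(\sigma,t/2)$. We have $\int|W_t''|=4/t$ and $\int|(xW_t)''|=6$, so Lemma A.2 applies with $\delta=6/\ell^2$ and $C_0\delta\le1/2$. Hence

$$E\{(d^T\epsilon)^2W_t(T)\}\ge c(\ell/\sigma)(|g|^2+u^2).$$

Since $W_t\le1_{[-t,t]}$ and $\ell/\sigma\ge cP(|T|\le t)$, the second inequality follows from (16).

Now put $\widetilde W=\min\{W,W(3L)\}$. This is a positive mixture of indicators of intervals $[-t,t]$ with $3L\le t\le\infty$, so the bounds (17) hold for $E_{\widetilde W}$. Also $\widetilde W\le W\le e^{C\omega}\widetilde W$. Therefore

$$\Sigma\succeq ce^{-C\omega}(I+aa^T)^{-1},\qquad\cosh\{\lambda(d^T\Sigma d)^{1/2}\}\le E_W\cosh(\lambda d^T\epsilon)\le Ce^{C\omega+\lambda^2},$$

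where we used the convexity of $x\mapsto\cosh\sqrt x$. Taking $\lambda^2=1+\omega$ gives $\Sigma\preceq C(1+\omega)I$. Since $\omega>\omega_0$, the constants can be absorbed into the stated form. ■

**Proof of Theorem 3.1:**
Rescale $\eta$ so that $B=2$. This leaves $\omega$ and $\mathcal M$ unchanged. For every $t$,

$$\psi''([t-1,t+1])\le\int(2-|x-t|)_+\,\psi''(dx)=\psi(t+2)+\psi(t-2)-2\psi(t)\le\omega .$$

Let $\boldsymbol X,\boldsymbol X'$ be independent with law $P_v$, with predictors $\eta,\eta'$. For $g\in\mathcal H$, define

$$m=\frac{\eta+\eta'}2,\qquad a_r=\frac{\gamma_r(X_r)-\gamma_r(X_r')}2,\qquad d_r=\frac{g_r(X_r)-g_r(X'_r)}2 .$$

Then $|a_r|\le1$, $\|g\|^2=2E|d|^2$ and $\langle g,\mathcal Mg\rangle=2E(\sum_rd_r)^2$.

For $\epsilon\in\{-1,1\}^q$, exchange $X_r$ and $X_r'$ wherever $\epsilon_r=-1$. By independence, this preserves $P\otimes P$. It changes $\sum_rd_r$ into $d^T\epsilon$, and the weight $v(\eta)v(\eta')$ into

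$$v(m+a^T\epsilon)\,v(m-a^T\epsilon)=v(m)^2e^{-\chi(a^T\epsilon)},\qquad\chi(x)=\psi(m+x)+\psi(m-x)-2\psi(m).$$

Averaging over all exchanges gives

$$\langle g,\mathcal Mg\rangle=2E(d^T\Sigma d), \tag{18}$$

where $\Sigma$ is the matrix of Lemma A.3 for the random $a$ and $\chi$. The hypothesis of that lemma holds by the bound on $\psi''$. Let $\vartheta=C\omega$, with the constant of the lemma. Then (18) gives $\mathcal M\preceq(1+\vartheta)I$.

For the lower bound, take $\tilde g\in\mathcal H$ and put $\tilde d_r=\{\tilde g_r(X_r)-\tilde g_r(X_r')\}/2$ and $F=a^T\tilde d$. By Lemma A.3,

$$e^\vartheta d^T\Sigma d\ge d^T(I+\vartheta aa^T)^{-1}d\ge2d^T\tilde d-|\tilde d|^2-\vartheta F^2. \tag{19}$$

We have $EF=\langle\gamma,\tilde g\rangle/2$. Given $\boldsymbol X'$, the variable $F$ is an additive function of $\boldsymbol X$, so the upper bound just proved gives $E\,\mathrm{Var}(F|\boldsymbol X')\le(1+\vartheta)E|\tilde d|^2$. The same holds with the two copies interchanged. By the Efron–Stein inequality,

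$$\mathrm{Var}(F)\le E\,\mathrm{Var}(F|\boldsymbol X')+E\,\mathrm{Var}(F|\boldsymbol X)\le(1+\vartheta)\|\tilde g\|^2 .$$

Take expectations in (19), and use (18) and $1+2\vartheta+2\vartheta^2\le e^{2\vartheta}$. This yields

$$e^\vartheta\langle g,\mathcal Mg\rangle\ge2\langle g,\tilde g\rangle-e^{2\vartheta}\big\{\|\tilde g\|^2+\tfrac12\vartheta\langle\gamma,\tilde g\rangle^2\big\}.$$

Maximizing over $\tilde g$ and undoing the rescaling proves (4).

On the orthogonal complement of $\gamma$, the quadratic form of $\mathcal M$ is at least $e^{-C\omega}\|g\|^2$. The spectral subspace below $e^{-C\omega}$ therefore has dimension at most one. Finally, (5) follows from (4) and $\langle\gamma,\mathcal M\gamma\rangle=\mathrm{Var}_v(\eta)$. ■

**Proof of Theorem 3.2:**
The upper bound follows from Theorem 3.1 and $\lambda_{\max}\le q$. For the rest, assume $\omega>0$. We may translate $\psi$, by changing the intercept. We may also add an affine function to $\psi$, because a factor $e^{s\eta}$ can be absorbed into the marginal distributions without changing $P_v$. Covariates not used below are given zero effect.

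First choose a point at which the second difference in (3) is $\omega'\ge\omega/2$. Normalize so that $\psi(0)=0$ and $\psi(\pm B)=\omega'/2$. Let $\eta=B(\epsilon_1+\epsilon_2)/2$, with independent fair signs. Their correlation under $P_v$ is $-\tanh(\omega'/4)$. Hence

$$\lambda_{\max}\ge1+\tanh(\omega/8),\qquad\lambda_{\min}\le1-\tanh(\omega/8)<2e^{-\omega/4}.$$

This proves the statement on $\lambda_{\min}$. It also proves the lower bound in (6) whenever $\min(q,\omega)$ is below a fixed constant.

Otherwise, let $B_0=B/8$. A second difference at step $B$ is a positive combination of second differences at step $B_0$, with total weight 64. We can therefore normalize so that $\psi(0)=0$ and $\psi(\pm B_0)=\Delta\ge\omega/256$. By convexity, $\psi(x)\ge\Delta$ for $|x|\ge B_0$. Put

$$N=\min(q-1,\lfloor\Delta\rfloor-2),\qquad\eta=4B_0(\epsilon_1+\bar\epsilon),$$

where $\bar\epsilon$ is the mean of $N$ fair signs $\epsilon_2,\dots,\epsilon_{N+1}$. Choose the distribution of the independent sign $\epsilon_1$ so that $E_v\epsilon_1=0$. Assumption A1 holds.

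Given $\epsilon_1$, the event $\eta=0$ has $P$-probability $2^{-N}$. Hence

$$P_v(|\eta|\ge B_0\,|\,\epsilon_1)\le2^Ne^{-\Delta}<1/7 .$$

On the complementary event, $\epsilon_1\bar\epsilon<-3/4$. So $E_v(\epsilon_1\bar\epsilon)\le-1/2$, and $\mathrm{Var}_v(\bar\epsilon)\ge1/4$. Using $\epsilon_2,\dots,\epsilon_{N+1}$ as test functions in (2) gives $\lambda_{\max}\ge N/4$, which completes the proof of (6).

Each sign can be realized as a step function of a uniform covariate. Approximate the components almost everywhere by smooth functions with no larger range, and keep the test functions fixed. By dominated convergence, the variance ratios used above converge. This proves the last statement. ■

**Proof of Theorem 4.1:**
In this proof, constants may depend on the model, and bounds hold with probability tending to one. The argument follows collectively compact approximation theory (Anselone, 1971). Let $\delta_n=n^{-2/5}(\log n)^{1/2}$.

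*Linearization.* Represent a fit by $\theta=(\alpha,g_1,\dots,g_q)\in\mathbb R\times C[0,1]^q$, with the supremum norm. Let $\eta_j$ be its predictor at $\boldsymbol x_j$, let $\theta_0$ be the truth, and let $v_j$ be the true weights. For given $r$ and $x$, put

$$u_j=\{1,(x_{rj}-x)/h\}^T,\qquad K_j=(nh)^{-1}K\{(x_{rj}-x)/h\}.$$

Let $\Psi$ denote the map (7). Its $r$th component is the first coordinate of the solution $p(x)$ of

$$\sum_jK_ju_j\big[y_j-\mu(\eta_j)+v(\eta_j)\{g_r(x_{rj})-u_j^Tp\}\big]=0, \tag{20}$$

centered with the weights $v_j$. Its intercept is determined by requiring that the new predictor $\eta^+$ satisfy

$$\sum_j\{y_j-\mu(\eta_j)+v(\eta_j)(\eta_j-\eta_j^+)\}=0. \tag{21}$$

Uniformly in $x$ and in $\|\theta-\theta_0\|\le1$, the matrix $F=\sum_jK_jv(\eta_j)u_ju_j^T$ and its inverse are bounded. At $\theta_0$, Bernstein's inequality on a grid gives $\sum_jK_ju_j\{y_j-\mu(\eta_j)\}=O_p(\delta_n)$ uniformly in $x$. Subtracting the tangent line of $\gamma_r$ in (20), and then using (21), shows that the quantities

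$$g_r(x_{rj})-u_j^Tp\ \ (\text{for }K_j>0),\qquad\Psi(\theta)-\theta_0,\qquad\eta_j-\eta_j^+$$

are all bounded by $C\|\theta-\theta_0\|+O_p(\delta_n)$. Differentiating (20) and (21) in a direction $\dot\theta$ gives

$$F\dot p=\sum_jK_ju_j\big[-v(\eta_j)\{\dot\eta_j-\dot g_r(x_{rj})\}+v'(\eta_j)\dot\eta_j\{g_r(x_{rj})-u_j^Tp\}\big],$$

$$\sum_jv(\eta_j)\dot\eta_j^+=\sum_jv'(\eta_j)\dot\eta_j(\eta_j-\eta_j^+).$$

Let $(A_n\theta)_r$ be the centered smooth of $\sum_{s\ne r}g_s(x_{sj})$, computed with the true weights, and give $A_n\theta$ intercept zero. This is the off-diagonal part of $\boldsymbol M$. The last two displays imply

$$\|D\Psi(\theta)+A_n\|\le C\|\theta-\theta_0\|+O_p(\delta_n). \tag{22}$$

*Approximation of $A_n$.* Define $A$ like $A_n$, with $E_v(\cdot|X_r)-E_v(\cdot)$ in place of the centered smoother. It has a continuous kernel. It is therefore compact, and its nonzero eigenvalues are those of $\mathcal M-I$.

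The operator $A_n$ maps the unit ball into tuples of functions bounded by $C$, with Lipschitz constant $C/h$. This class has an $\varepsilon$-net of size $\exp\{C/(\varepsilon h)\}$. For $\tilde g$ in the net, the sum $\sum_jK_ju_jv_j\tilde g(x_{sj})$ deviates from its mean by more than $\varepsilon$ with probability at most $C\exp(-c\varepsilon^2nh)$. Since $nh^2\to\infty$, a union bound over the net and a grid in $x$ shows that the deviations vanish uniformly.

The functions $x\mapsto E\{v(\eta)\tilde g(X_s)|X_r=x\}$ are equicontinuous over bounded $\tilde g$. It follows that the smoother converges to the weighted conditional mean, uniformly over the class and up to the boundary. The centering constants converge as well. Thus

$$\|(A_n-A)A_n\|=o_p(1),\qquad\|(A_n-A)\theta\|=o_p(1)\ \text{ for each fixed }\theta .$$

For $z$ in the resolvent set of $A$, we have the identity

$$z^{-1}\{I+(z-A)^{-1}A_n\}(z-A_n)=I+z^{-1}(z-A)^{-1}(A-A_n)A_n .$$

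Because $A_n$ has finite rank, it follows that, uniformly on compact subsets of this set,

$$(z-A_n)^{-1}=z^{-1}\{I+(z-A)^{-1}A_n\}+o_p(1). \tag{23}$$

*Part (i).* Theorem 3.1 gives $\lambda_{\min}>0$. Suppose $\kappa\lambda_{\max}<2$. Then $(1-\kappa)I-\kappa A$ has spectral radius less than some $\varrho<1$. By (23) and Cauchy's formula, $J_n=(1-\kappa)I-\kappa A_n$ satisfies $\|J_n^m\|\le C\varrho^m$ for all $m$.

The norm $\sup_{m\ge0}\varrho^{-m}\|J_n^m\theta\|$ is equivalent to the supremum norm, uniformly in $n$. In this norm, (22) shows that $(1-\kappa)I+\kappa\Psi$ is a contraction on a ball of fixed radius around $\theta_0$. It maps this ball into itself, since $\Psi(\theta_0)-\theta_0=O_p(\delta_n)$. This gives convergence to a locally unique fixed point $\widehat\theta=\theta_0+O_p(\delta_n)$. Fixed points do not depend on $\kappa$, and $\kappa=1/q$ is always admissible, so $\widehat\theta$ exists in every case.

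Suppose $\kappa\lambda_{\max}>2$. Let $e$ be an eigenfunction of $A$ for the eigenvalue $\lambda=\lambda_{\max}-1$. By (22), formula (23) also holds with $-D\Psi(\widehat\theta)$ in place of $A_n$ on its left side. Hence $\{z+D\Psi(\widehat\theta)\}^{-1}e\to e/(z-\lambda)$ uniformly on any small circle around $\lambda$. The contour integral of this function is eventually nonzero, so $-D\Psi(\widehat\theta)$ has an eigenvalue inside the circle. The Jacobian of the iteration therefore has an eigenvalue close to $1-\kappa\lambda_{\max}<-1$.

*Part (ii).* By (22) and (23),

$$\widehat\theta-\theta_0=(I+A_n)^{-1}\{\Psi(\theta_0)-\theta_0\}+O_p(\delta_n^2).$$

The components of $\Psi(\theta_0)-\theta_0$ are $\xi+h^2b_n+O_p(n^{-1/2})$. Here $\xi_r$ is the first coordinate of $F^{-1}\sum_jK_ju_j\{y_j-\mu(\eta_j)\}$ at $\theta_0$. The functions $b_n$ are uniformly bounded and converge to $b$ uniformly on $[h,1-h]$. The boundary strips hold a vanishing fraction of each smoothing window in another covariate, so $A_n(b_n-b)=o_p(1)$.

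Each rectangle with sides $2h$ in two covariates contains $O(nh^2)$ observations. So each value of $A_n\xi$ is a linear form in the residuals with coefficients $O(1/n)$, and Bernstein's inequality gives $\|A_n\xi\|=O_p\{(\log n/n)^{1/2}\}$. Using $(I+A_n)^{-1}=I-(I+A_n)^{-1}A_n$ and (23), we find for $0<x<1$ that

$$\widehat\gamma_r(x)-\gamma_r(x)=\xi_r(x)+h^2(\mathcal M^{-1}b)_r(x)+o_p(h^2).$$

Lyapunov's central limit theorem, applied to $\xi_r(x)$, completes the proof. ■

**Proof of Theorem 4.2:**
We have $\langle b,\gamma\rangle=\mathrm{Cov}_v(\sum_r\beta_r,\eta)$ and $\mathrm{Var}_v(\sum_r\beta_r)=\langle\beta,\mathcal M\beta\rangle=\langle b,\mathcal M^{-1}b\rangle$. The first inequality in (8) is then the Cauchy–Schwarz inequality. The second follows by inverting the lower bound in (4), and the third by applying that bound to $\beta$.

For part (ii), take $v$ to be the logistic density, which has variance $\pi^2/3$. The distribution of $\zeta(X_1)$ has a nonzero absolutely continuous part. Its characteristic function therefore satisfies $|\varphi(s)|\le\exp\{-c\min(s^2,1)\}$, with $c$ depending on the model. Let $S=\sum_{r\ge2}\zeta(X_r)$, and let $\widehat v_k$ be the Fourier transform of the Schwartz function $x^kv(x)$. For $k=0,1,2$, define

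$$m_k(z)=E\{(z+S)^kv(z+S)\}=\frac1{2\pi}\int\widehat v_k(s)e^{isz}\varphi(s)^{q-1}ds .$$

Dominated convergence gives $\{2\pi q\,\mathrm{Var}\,\zeta(X_1)\}^{1/2}m_k(z)\to\int x^kv(x)\,dx$, uniformly for bounded $z$. Hence $\mathrm{Var}_v(\eta)\to\pi^2/3$, and the density of $X_1$ under $P_v$ converges uniformly to $f_1$.

Since $\widehat v_1(0)=0$, the same integral gives $m_0'=O(q^{-1})$, $m_1=O(q^{-1})$ and $m_1'=O(q^{-3/2})$. So $(m_1/m_0)'=O(q^{-1})$. As $E_v(\eta|X_1)=(m_1/m_0)\{\zeta(X_1)\}$, we obtain

$$\|\mathcal M\gamma\|^2=q\,\mathrm{Var}_v\{E_v(\eta|X_1)\}=O(q^{-1}).$$

Write $\beta=t\gamma+\beta^\perp$. Both $\|b\|^2$ and $\langle b,\gamma\rangle$ are $O(q)$, so (8) gives $\|\beta^\perp\|=O(q)$. By symmetry, $\beta_1^\perp$ has norm $O(q^{1/2})$. Finally,

$$\langle b,\gamma\rangle=\langle\beta,\mathcal M\gamma\rangle=t\,\mathrm{Var}_v(\eta)+O(q^{1/2}),\qquad\langle b,\gamma\rangle/q\to\tfrac12\mu_2E(\zeta\zeta'').$$

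Thus $t/q\to3\mu_2E(\zeta\zeta'')/(2\pi^2)$. Since $\gamma_1=\zeta-E_v\zeta(X_1)\to\zeta$, this proves (9). ■
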